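\documentclass{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{informal}{Results (informal)}
\numberwithin{equation}{section}

\newcommand{\M}{\mathcal M}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Vis}{\mathrm{Vis}}
\newcommand{\IP}{\mathrm{IP}}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bh}{\mathbf h}
\newcommand{\gm}{\mathbf m}

\title{Padding suffices: A short route to the efficient reach\\ of Boltzmann machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
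\maketitle

\begin{abstract}
Reinhart and De les Coves proved that, for spin models with visible and hidden spins, any two of universality, visible closure and maximal efficient reach imply the third. Their argument relies on the existence of a universal spin model such as the 2d Ising model with fields. We prove the same theorem from the definitions alone. The observation behind the proof is that adding free spins makes the size of any spin system linear in its number of spins, and that universality and maximality say the same thing about such systems. We also give short proofs of the accompanying results: deep Boltzmann machines are maximal, shallow models are not unless the polynomial hierarchy collapses, and interaction order yields a strict hierarchy of shallow models with small weights. These proofs need no transcendence measures, lattice reduction or threshold functions.
\end{abstract}

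\section{Introduction}

Restricted Boltzmann machines (RBMs) and deep Boltzmann machines (DBMs) can both approximate every distribution on binary strings \cite{LB08,RD25}. Reinhart and De les Coves \cite{RD26} showed that they part ways once their size must be polynomial. The set of targets that a model can then simulate is its \emph{efficient reach}, and the model is \emph{maximal} if this set is as large as possible. The main theorem of \cite{RD26} ties maximality to universality and to \emph{visible closure}, the ability to turn visible spins into hidden ones.

That theorem compares three properties of a single model. Its proof nevertheless passes through a second model, whose universality is a substantial result in its own right \cite{DC16,RED24}. One may therefore ask:
\begin{quote}
\emph{Does the characterization of maximal models need the theory of universal spin models?}\hfill(Q)
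\end{quote}
Our answer is:
\begin{quote}
\emph{No. It is enough to pad the target with spins that do not interact.}\hfill(A)
\end{quote}

\paragraph{Statement of results.}
We reprove the main theorem of \cite{RD26} and then, independently, its two families of separations.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Characterization of maximal models.}
Theorem~\ref{thm:main} is \cite[Theorem~16]{RD26}. A single padding lemma gives both implications that start from visible closure, and no outside result is used. The version for plain spin models becomes a special case (Corollary~\ref{cor:spin}). Maximality of DBMs is read off one formula (Proposition~\ref{prop:dbm}).
\item \textbf{Shallow versus maximal models.}
Theorem~\ref{thm:sep} comprises \cite[Theorems~20, 24 and 26]{RD26}. The longest step there recovers the spectrum of an Ising system from its partition function, by a transcendence measure for $e$ and the LLL algorithm. We replace edges by parallel paths and round.
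\item \textbf{The hierarchy of shallow models.}
Theorem~\ref{thm:hier} comprises \cite[Corollary~33 and Theorem~36]{RD26}. The lower bound follows from the Fourier series of $|z|$ and Cauchy--Schwarz. It no longer requires the weights to have bounded precision.
\end{enumerate}

\paragraph{Comparison with previous work.}
The statements are due to \cite{RD26}, and we know of no other proof of the characterization. From that proof we keep the composition of simulations \cite{RED24} and the reason why universal, maximal models are visible closed. Padding is a standard device in complexity theory; our contribution is its use in place of a universal model. The formula for DBMs uses one flag spin per local configuration, an idea from \cite{LB08,RD25}, and the rearrangement of layers from \cite{GD17,RD26}.

In (ii), the strategy of using a shallow machine as advice is that of Gao and Duan \cite{GD17}, and the targets and the outline are those of \cite{RD26}. Only the hardness proof differs in substance. Its ingredients are classical: stretching and thickening edges \cite{JVW90}, and reading the coefficients of a polynomial from one large value \cite{Va79,JS93}.

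In (iii), Martens et al.\ \cite{MCPZ13} first showed that the inner product is hard for RBMs with bounded weights. The Cauchy--Schwarz estimate is that of Babai, Nisan and Szegedy \cite{BNS92} (see also \cite{VW08}), and we include its proof. Measuring a network by an $\ell_1$ norm of Fourier coefficients goes back to Barron \cite{Ba93}. Our upper bound is a closed form of the construction in \cite{RD26}, which adds and cancels a quadratic term. For related representations of symmetric functions see \cite{MCPZ13,ABCG16,GHY19}.

\paragraph{Structure of the paper.}
Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:main} proves the main theorem, and Sections~\ref{sec:sep} and~\ref{sec:hier} treat (ii) and (iii). Section~\ref{sec:concl} concludes.

\section{Spin systems, spin models and simulations}\label{sec:prelim}

We work in the setting of \cite{RED24,RD26}. Spins take two values, written $\pm1$ or $0,1$ as convenient. A \emph{spin system} $S$ consists of a hypergraph $(V_S,E_S)$ without isolated vertices \cite[Definition~1]{RED24} and a real function $J_e$ of the spins in each hyperedge $e$. The values of the $J_e$ are its \emph{weights}. Its Hamiltonian and size are
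\[
H_S=\sum_{e\in E_S}J_e,\qquad |S|=\sum_{e\in E_S}2^{|e|}\ \ge\ |V_S| .
\]
A \emph{spin model} is a set of spin systems. In a \emph{spin ML model}, each system also has a set $\Vis_S\subseteq V_S$ of \emph{visible} spins, and its other spins are \emph{hidden}.

\begin{definition}[simulation]
For $W\subseteq V_S$, write configurations as $(\bw,\bh)$ with $\bw$ on $W$. The \emph{effective Hamiltonian} and the \emph{excess} over $W$ are
\[
H_S|_W(\bw)=\min_{\bh}H_S(\bw,\bh),\qquad X_{S,W}=H_S-H_S|_W .
\]
The system $S$ \emph{simulates} a function $f$ of $\bw$, or a system on $W$ with Hamiltonian $f$, if $H_S|_W=f+\Gamma$ for a constant $\Gamma$. The simulation has \emph{cut-off} $\Delta>0$ if all nonzero values of $X_{S,W}$ are at least $\Delta$. Its \emph{degeneracy} at $\bw$ is the number of $\bh$ with $X_{S,W}(\bw,\bh)=0$. It is \emph{visible} if $W=\Vis_S$.
\end{definition}

\begin{lemma}[composition]\label{lem:comp}
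Let $S$ simulate $T$ with cut-off $\Delta$ and constant degeneracy $d$. If $T$ simulates $f$ with cut-off $\Delta$, then so does $S$, with all degeneracies multiplied by $d$.
\end{lemma}
\begin{proof}
Let $W$ be the spins of $f$. Minimizing first over the spins outside $V_T$ gives $H_S|_W=H_T|_W+\Gamma$, where $\Gamma=H_S|_{V_T}-H_T$. Hence $X_{S,W}=X_{S,V_T}+X_{T,W}$. This sum vanishes if both terms do, and is at least $\Delta$ otherwise.
\end{proof}

\section{Universality, maximality and visible closure}\label{sec:main}

In Section~\ref{ssec:defs} we write the three properties as bounds on one cost function. In Section~\ref{ssec:proof} we prove the characterization, and in Section~\ref{ssec:dbm} we turn to DBMs.

\begin{informal}
Universality and maximality bound the cost of simulating arbitrary systems. Visible closure gives both bounds, but only for systems inside the model. By padding, either universality or maximality moves every system inside the model.
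\end{informal}

\subsection{The three properties}\label{ssec:defs}

Fix a spin ML model $\M$. A \emph{task} is a triple $x=(T,W,\Delta)$ such that the spin system $T$ simulates $f_x=H_T|_W$ with cut-off $\Delta$. A \emph{solution} of $x$ is a system in $\M$ that visibly simulates $f_x$ with cut-off $\Delta$, and with constant degeneracy if the simulation by $T$ has constant degeneracy. Put
\begin{align*}
c(x)&=\text{the least size of a solution of $x$ (or $\infty$ if there is none)},\\
\mu(x)&=\text{the least size of a spin system on $W$ with Hamiltonian $f_x$}.
\end{align*}
Adding a constant to $f_x$ changes neither number, since a local term can absorb it.

A bound $a=\poly(b)$ on a family of tasks means that $a\le p(b)$ for one polynomial $p$ throughout the family. A family is \emph{efficient} if $|T|=\poly(|W|)$ on it. A task is \emph{internal} if $T\in\M$ and $W\subseteq\Vis_T$.

\begin{definition}[the three properties]\label{def:three}
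The model $\M$ is
\begin{itemize}
\item[(U)] \emph{v-universal} if $c(T,V_T,\Delta)=\poly(|T|)$ over all $T$ and $\Delta$;
\item[(M)] \emph{(v,p)-maximal} if $c(x)=\poly(|W|)$ on each efficient family of tasks;
\item[(C)] \emph{visible closed} if
\begin{itemize}
\item[(C1)] $c(x)=\poly(|T|+\mu(x))$ over all internal tasks, and
\item[(C2)] $c(x)=\poly(|W|)$ on each efficient family of internal tasks.
\end{itemize}
\end{itemize}
\end{definition}

These are Definitions~6, 11 and 12 of \cite{RD26} in different notation. An efficient simulation between two models is an efficient family of tasks, with one task for each target and cut-off. Asking for constant degeneracy task by task is the same as asking for it family by family, because a family can be split in two. Condition (C2) is the efficiency clause at the end of Definition~12. As in \cite{RD26}, the cut-off may vary within a family and the polynomials may not depend on it. From now on we say \emph{universal} and \emph{maximal}.

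\subsection{Characterization by padding}\label{ssec:proof}

\begin{lemma}[padding]\label{lem:pad}
Let $\M$ be universal or maximal. For every task $x=(T,W,\Delta)$ there is an internal task $x'=(S,W,\Delta)$ with
\[
|S|=\poly(|T|),\qquad c(x')=c(x),\qquad \mu(x')=\mu(x).
\]
\end{lemma}
\begin{proof}
Form $T^+$ by adding $|T|$ new spins to $T$, each in a hyperedge of its own with energy zero. Then
\[
|T^+|=3|T|,\qquad |T|\le|V_{T^+}|\le 2|T| .
\]
So the tasks $(T^+,V_{T^+},\Delta)$, taken over \emph{all} $T$ and $\Delta$, form a single efficient family. Either hypothesis therefore gives them solutions $S\in\M$ of size $\poly(|T|)$.

Now $S$ simulates $T^+$ and $T^+$ simulates $T$, both with cut-off $\Delta$ and constant degeneracy. Apply Lemma~\ref{lem:comp} twice. It shows that $x'=(S,W,\Delta)$ is a task, that $f_{x'}-f_x$ is constant, and that the degeneracies of $x'$ are a fixed multiple of those of $x$. Thus $x$ and $x'$ have the same solutions and the same $\mu$. Finally, $x'$ is internal because $W\subseteq V_{T^+}=\Vis_S$.
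\end{proof}

The system $T^+$ serves only as a target, so $\M$ itself need not allow free spins.

\begin{theorem}[any two imply the third]\label{thm:main}
If a spin ML model has two of the properties v-universal, (v,p)-maximal and visible closed, then it has all three.
\end{theorem}
\begin{proof}
\emph{Assume (C) and one of (U), (M).} The map $x\mapsto x'$ of Lemma~\ref{lem:pad} preserves $W$ and $c$, and sends efficient families to efficient families of internal tasks. So (C2) gives (M). For $x=(T,V_T,\Delta)$ we have $\mu(x)\le|T|$, so (C1) gives $c(x)=c(x')=\poly(|T|)$, which is (U).

\emph{Assume (U) and (M).} Condition (C2) is a special case of (M). Given $x=(T,W,\Delta)$, let $R$ be a system of size $\mu(x)$ with Hamiltonian $f_x$. Every solution of $(R,V_R,\Delta)$ solves $x$. So (U) gives $c(x)=\poly(\mu(x))$, which implies (C1).
\end{proof}

For plain spin models, \emph{universal} and \emph{p-maximal} mean (U) and (M) without the requirement that solutions be visible. We recover \cite[Theorem~10]{RD26}.

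\begin{corollary}[spin models]\label{cor:spin}
A spin model is universal if and only if it is p-maximal.
\end{corollary}
\begin{proof}
Take each of its systems with every choice of visible spins. In the resulting spin ML model, (U) and (M) are the two properties in question. Every internal task is solved by its own system with $W$ visible, so (C) holds and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Deep Boltzmann machines}\label{ssec:dbm}

A DBM has fields on all spins and pair interactions between consecutive layers, and its first layer is the visible one. An RBM is the case of two layers. Following \cite{RD26}, $\M$ is \emph{strongly visible closed} if, for all $T\in\M$, $W\subseteq\Vis_T$ and $\Delta$, some $S\in\M$ with $\Vis_S=W$ and $|S|=\poly(|T|)$ simulates $T$ with cut-off $\Delta$ and constant degeneracy.

\begin{proposition}[DBMs]\label{prop:dbm}
For DBMs of any fixed depth at least $3$, every task has $c(x)=O(|T|^2)$. They are universal, maximal, visible closed and strongly visible closed.
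\end{proposition}
\begin{proof}
Let $T$, $W\subseteq V_T$ and $\Delta$ be arbitrary. For each $e\in E_T$ and each configuration $a$ of $e$, put $\lambda_{e,a}=\Delta+\max J_e-J_e(a)\ge\Delta$. The Hamming distance $\delta_{e,a}(\bv)$ from $\bv|_e$ to $a$ is affine in $\bv$, so
\[
H(\bv,\bh)=\sum_{e,a}\lambda_{e,a}\,h_{e,a}\,\bigl(2\delta_{e,a}(\bv)-1\bigr),\qquad h_{e,a}\in\{0,1\},
\]
defines an RBM of size $O(|T|^2)$. The unique minimizer has $h_{e,a}=1$ exactly when $\bv|_e=a$, and each deviation costs at least $\Delta$. The minimum is $-\sum_e\lambda_{e,\bv|_e}=H_T(\bv)+\text{const}$. So this system simulates $T$ with cut-off $\Delta$ and degeneracy one.

Arrange its spins in the three layers $W$, $\{h_{e,a}\}$, $V_T\setminus W$. Fill any empty or further layer with one spin with zero weights, which keeps the degeneracy constant. The result is a DBM with visible spins $W$ that simulates $T$, which proves strong visible closure. If $(T,W,\Delta)$ is a task, this DBM solves it by Lemma~\ref{lem:comp}. The bound on $c$ implies (U), (M) and (C).
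\end{proof}

\section{Separating maximal from shallow models}\label{sec:sep}

We first state the targets and assumptions, then prove hardness of the partition function, and then derive the three separations together.

\begin{informal}
Shallow machines are easy to evaluate. Maximal models represent Ising ground-state energies and, given strong visible closure, Ising partition functions. Both are hard to evaluate.
\end{informal}

\subsection{Targets and complexity assumptions}

A system is \emph{shallow} if each hyperedge contains at most one hidden spin. With $h_i=\pm1$, its Hamiltonian is then $P_0+\sum_{i\ge1}h_iP_i$, where the $P_i$ depend on the visible spins only. Its effective Hamiltonian and its unnormalized marginal $p_S^*=\sum_{\bh}e^{-H_S}$ are given by
\begin{equation}\label{eq:shallow}
\min_{\bh}H_S=P_0-\sum_{i\ge1}|P_i|,\qquad
\log p_S^*=-\min_{\bh}H_S+\sum_{i\ge1}\log\bigl(1+e^{-2|P_i|}\bigr).
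\end{equation}

Encode a graph on $n$ vertices by $\gm\in\{0,1\}^{\binom n2}$. Let $T_n$ be the system of size $O(n^2)$ with Hamiltonian $H_{T_n}(\gm,\bv)=\sum_{i<j}m_{ij}v_iv_j$, where $v_i=\pm1$. The targets are
\[
G_n(\gm)=\min_{\bv}H_{T_n}(\gm,\bv),\qquad Z_n(\gm)=\sum_{\bv}e^{-H_{T_n}(\gm,\bv)},
\]
and the probability distribution $q_n\propto Z_n$.

A model \emph{efficiently approximates $Z_n$} if, for all $n$ and $0<\varepsilon<1$, it contains a system $S$ with visible spins $\gm$ such that $e^{-\varepsilon}\le p_S^*/(\alpha Z_n)\le e^{\varepsilon}$ for some constant $\alpha>0$, where $|S|=\poly(n)$ independently of $\varepsilon$. It \emph{efficiently approximates $q_n$} if the same bounds hold for the ratio of the normalized marginal to $q_n$. These two properties are equivalent: normalizing at most doubles $\varepsilon$, and conversely $\alpha$ absorbs both normalizations.

As in \cite[Section~4.1]{RD26}, the systems in this section have rational weights of bit length polynomial in $n$ and $\log(1/\varepsilon)$. We use two standard facts, which are used there as well.
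\begin{itemize}
\item[(F1)] Computing the size of a maximum cut of a graph is $\mathsf{NP}$-hard \cite{GJS76}. Counting the maximum cuts is $\mathsf{\#P}$-hard \cite{JS93}.
\item[(F2)] If $\mathsf{NP}\subseteq\mathsf P/\poly$, then $\mathsf{PH}=\Sigma_2$ \cite{KL82}. If $\mathsf{\#P}\subseteq\mathsf{FP}/\poly$, then $\mathsf{PH}=\mathsf{MA}$ \cite{LFKN92,BFL91,To91}.
\end{itemize}
Since $G_n$ is the number of edges minus twice the maximum cut size, it is $\mathsf{NP}$-hard.

\subsection{Hardness by rounding}

\begin{lemma}[hardness of the partition function]\label{lem:hard}
Computing $\log Z_N(\gm)$ to additive error $4^{-N-2}$ is $\mathsf{\#P}$-hard.
\end{lemma}
\begin{proof}
Take a graph with $n$ vertices and $r\ge1$ edges. Let $a_j$ count the configurations $\bv$ with exactly $j$ uncut edges. Then $\sum_ja_j=2^n$, and the first nonzero $a_j$ is twice the number of maximum cuts. By (F1) it suffices to find all $a_j$.

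Replace each edge by $t=n+2$ parallel paths of length two. This gives a simple graph $\gm$ on $N=n+tr$ vertices. Summing over the middle spin of a path gives $2\cosh2$ if its ends agree and $2$ otherwise. Hence
\[
Z_N(\gm)=2^{tr}\,Y,\qquad Y=\sum_{j=0}^ra_j\Lambda^j,\qquad \Lambda=(\cosh2)^t .
\]
As $2<\cosh2<4$, we have $\Lambda>2^{n+2}$ and $Y\le4^N$. The given approximation therefore determines a number $\widetilde Y$ with $|\widetilde Y-Y|\le2\cdot4^{-N-2}\,Y\le1/8$. For every $j$,
\[
\Bigl|\Lambda^{-j}\Bigl(\widetilde Y-\sum_{i>j}a_i\Lambda^i\Bigr)-a_j\Bigr|\le\frac{2^n}{\Lambda}+\frac18<\frac38 .
\]
Rounding to the nearest integer yields $a_r,a_{r-1},\dots,a_0$ in turn. All numbers involved have magnitude $2^{O(N)}$, so arithmetic with $O(N)$ bits keeps the numerical error below the remaining $1/8$.
\end{proof}

\subsection{The three separations}

\begin{theorem}[complexity separations]\label{thm:sep}\leavevmode
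\begin{enumerate}[label=(\alph*)]
\item Every maximal model visibly simulates $G_n$ with size $\poly(n)$ and cut-off $1$. No shallow model visibly simulates $G_n$ with size $\poly(n)$, unless $\mathsf{PH}=\Sigma_2$.
\item Every maximal, strongly visible closed model efficiently approximates $Z_n$ and $q_n$. No shallow model efficiently approximates either, unless $\mathsf{PH}=\mathsf{MA}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Maximal models.} The system $T_n$ has integer energies, so it simulates $G_n$ with cut-off $1$. These tasks form an efficient family, and (M) gives the first claim of (a).

For (b), apply (M) to the tasks $(T_n,V_{T_n},\Delta)$, and hide $\bv$ by strong visible closure. By Lemma~\ref{lem:comp} we obtain $S\in\M$ with visible spins $\gm$ that simulates $T_n$ with cut-off $\Delta$, some shift $\Gamma$ and some constant degeneracy $d$. Its size is at most $s=\poly(n)$, independently of $\Delta$. Take $\Delta=\lceil s+\log(1/\varepsilon)\rceil$. Summing over the spins $\bh$ outside $T_n$ gives
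\[
d\le\sum_{\bh}e^{-X_{S,V_{T_n}}(\gm,\bv,\bh)}\le d+2^se^{-\Delta}\le d\,e^{\varepsilon}.
\]
Multiply by $e^{-H_{T_n}(\gm,\bv)-\Gamma}$ and sum over $\bv$. This yields $1\le p_S^*/(\alpha Z_n)\le e^\varepsilon$ with $\alpha=de^{-\Gamma}$.

\emph{Shallow models.} Take the description of the shallow system as advice. By \eqref{eq:shallow}, in polynomial time we can compute $\min_{\bh}H_S$ exactly, and $\log p_S^*$ to polynomially many bits. (A term $\log(1+e^{-2|P_i|})$ is dropped if $|P_i|$ exceeds the number of working bits.) The constants $\Gamma$ and $\log\alpha$ cancel when we subtract the value at the edgeless graph, where $G_n=0$ and $Z_n=2^n$.

In (a), this puts $G_n$ in $\mathsf{FP}/\poly$. In (b), the choice $\varepsilon=4^{-n-3}$ gives $\log Z_n$ to within $4^{-n-2}$, so $\mathsf{\#P}\subseteq\mathsf{FP}/\poly$ by Lemma~\ref{lem:hard}. Both claims now follow from (F2).
\end{proof}

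\section{The hierarchy of shallow models}\label{sec:hier}

A system is \emph{$k$-local} if its hyperedges have at most $k$ spins. Weights are \emph{small} if they have polynomial magnitude and a common denominator of polynomial magnitude. Fix $k\ge2$. For blocks $\bv^{1},\dots,\bv^{k}\in\{0,1\}^n$, put
\[
u_i=\prod_{l=1}^kv_i^{l},\qquad t=\sum_{i=1}^nu_i,\qquad \IP_k=(-1)^t .
\]
A \emph{phase} is a function $e^{\ii P}$, where $P$ is a real polynomial of degree less than $k$ in these $kn$ variables. Expectations are over uniform inputs.

\begin{informal}
The effective Hamiltonian of a shallow $k$-local system is a combination of phases, and $\IP_k$ is almost orthogonal to each of them. With one more spin per interaction, $\IP_k$ has an explicit simulation.
\end{informal}

\subsection{Interaction order $k$ does not suffice}

\begin{lemma}[correlation with phases, after \cite{BNS92}]\label{lem:bns}
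Every phase satisfies $|\E[\IP_k\,e^{\ii P}]|\le\rho^n$, where $\rho=(1-2^{1-k})^{1/2^k}<1$.
\end{lemma}
\begin{proof}
For a complex function $F$, let $D_lF=F(\dots,\bv^l,\dots)\,\overline{F(\dots,\bw^l,\dots)}$, where $\bw^l$ is an independent copy of block $l$. By Cauchy--Schwarz, $|\E F|^2\le\E|\E_{\bv^l}F|^2=\E D_lF$. Iterating gives $|\E F|^{2^k}\le\E D_k\cdots D_1F$.

The $D_l$ are multiplicative and commute. Each monomial of $P$ misses some block $l$, and $D_l$ turns its factor in $e^{\ii P}$ into $1$. So for $F=\IP_k\,e^{\ii P}$,
\[
D_k\cdots D_1F=\prod_{i=1}^n(-1)^{\prod_l(v_i^l-w_i^l)} .
\]
The $n$ factors are independent, and each is $-1$ with probability $2^{-k}$. The mean is $(1-2^{1-k})^n$.
\end{proof}

\begin{lemma}[size--weight bound]\label{lem:lower}
If a shallow $k$-local system $S$ with real weights in $[-B,B]$ visibly simulates $\IP_k$, then $2B|S|\ge\rho^{-n}$.
\end{lemma}
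\begin{proof}
Expand each $J_e$ in monomials of $\pm1$ spins. It has $2^{|e|}$ coefficients, each in $[-B,B]$. So if $B_i$ is the $\ell_1$ norm of the coefficients of $P_i$ in \eqref{eq:shallow}, then $|P_i|\le B_i$ and $\sum_{i\ge0}B_i\le B|S|$.

Each monomial of $P_0$ is a phase, because $\prod_j(1-2v_j)=e^{\ii\pi\sum_jv_j}$ and $k\ge2$. For $i\ge1$, the polynomial $P_i$ has degree less than $k$. If it is nonzero, substitute it into the Fourier series
\[
|z|=\frac{B_i}2-\frac{4B_i}{\pi^2}\sum_{j=1,3,5,\dots}\frac{\cos(\pi jz/B_i)}{j^2}\qquad(|z|\le B_i).
\]
This writes $|P_i|$ as a combination of phases whose coefficients have $\ell_1$ norm $B_i$.

By \eqref{eq:shallow}, $\IP_k+\Gamma$ is thus a combination of phases of $\ell_1$ norm at most $B|S|$. It takes both values $\Gamma\pm1$, so $|\Gamma|\le B|S|$. Since $1$ is a phase, $\IP_k$ is a combination of $\ell_1$ norm at most $2B|S|$. Lemma~\ref{lem:bns} now gives $1=\E[\IP_k^2]\le2B|S|\rho^n$.
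\end{proof}

\subsection{Interaction order $k+1$ suffices}

\begin{theorem}[separation hierarchy]\label{thm:hier}
For each $k\ge2$, shallow $(k+1)$-local systems of size $O(n^2)$ visibly simulate $\IP_k$ with degeneracy one and any cut-off $\Delta$. Their weights are small if $\Delta=\poly(n)$. Shallow $k$-local systems of polynomial size and with polynomially bounded real weights cannot visibly simulate $\IP_k$.
\end{theorem}
\begin{proof}
The last claim follows from Lemma~\ref{lem:lower}. For the others, let $L=\lceil\Delta\rceil+2$, take hidden spins $h_j,s_j\in\{0,1\}$, and set
\[
H=L(n+1)t+\sum_{j=1}^n(h_jA_j+s_jC_j),\qquad
\begin{aligned}
A_j&=2(-1)^j+L(2j-1-2t),\\
C_j&=L\bigl(t+1-(n+2)u_j\bigr).
\end{aligned}
\]
Expanding $t$ gives $O(n^2)$ terms with integer coefficients of size $O(nL)$. Each contains at most one hidden spin and at most one $u_i$, so the system is shallow and $(k+1)$-local.

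We always have $|A_j|,|C_j|\ge\Delta$, which gives the cut-off and the degeneracy. Moreover, $A_j<0$ exactly when $j\le t$, and $C_j<0$ exactly when $u_j=1$. Summing these negative terms,
\[
\min_{\bh,\mathbf s}H=L(n+1)t+\bigl((-1)^t-1-Lt^2\bigr)+Lt(t-n-1)=\IP_k-1.\qedhere
\]
\end{proof}

If every interaction must contain a hidden spin, as in a $(k+1)$-body RBM, replace $L(n+1)t$ by $h_0L(n+1)(t-n-1)$. The minimizer has $h_0=1$, so only the shift changes.

\begin{remark}[communication protocols]
The protocols of \cite[Theorems~31 and 32]{RD26} also follow directly from \eqref{eq:shallow}. Let a shallow $k$-local system of polynomial size visibly simulate $f$, with small weights and shift of common denominator $q$. Then $g=f+1/(2q)$ has the sign of $f$ (counting $0$ as positive), and $|g|\ge1/(2q)$. By \eqref{eq:shallow}, $g$ is a sum of $M=\poly(n)$ terms bounded by $K=\poly(n)$: a constant, the monomial terms of $P_0$, and the $-|P_i|$.

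Suppose player $l$ sees all blocks but the $l$th. The players can evaluate any one term with $O(\log n)$ bits. For a monomial they announce its at most $k$ variables. For $P_i$ they announce partial sums, since each of its monomials is seen by some player. They choose a term uniformly at random and output a random sign whose mean is that term divided by $K$. The output has mean $g/(MK)$, so on every input it is the sign of $f$ with probability at least $\frac12+\frac1{4qMK}$. Fixing the randomness suitably gives a deterministic protocol that is correct on at least this fraction of inputs.
\end{remark}

\section{Conclusion and outlook}\label{sec:concl}

\paragraph{Summary of results.}
Universality measures overhead against the size of a target, and maximality measures it against the number of target spins. Padding makes these two quantities comparable, and together with composition this proves the characterization of \cite{RD26}. The separations rest on formula \eqref{eq:shallow}, combined with rounding in one case and a Fourier series in the other. The descriptions of shallow reach by threshold and ridge functions \cite[Lemmas~28 and 34]{RD26} are not needed, and we have not reproved them.

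\paragraph{Does the hierarchy survive unbounded weights?}
Lemma~\ref{lem:lower} shows that greater precision does not help a shallow $k$-local system of polynomial size to simulate $\IP_k$, and neither do weights of magnitude $2^{o(n)}$. Our argument does not decide the case of unrestricted weights.

\begin{thebibliography}{99}\small

\bibitem{ABCG16} M.~Anthony, E.~Boros, Y.~Crama and A.~Gruber. Quadratization of symmetric pseudo-Boolean functions. \emph{Discrete Appl.\ Math.} 203 (2016). arXiv:1404.6535.

\bibitem{BFL91} L.~Babai, L.~Fortnow and C.~Lund. Non-deterministic exponential time has two-prover interactive protocols. \emph{Comput.\ Complexity} 1 (1991).

\bibitem{BNS92} L.~Babai, N.~Nisan and M.~Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. \emph{J.\ Comput.\ System Sci.} 45 (1992).

\bibitem{Ba93} A.~R.~Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans.\ Inform.\ Theory} 39 (1993).

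\bibitem{DC16} G.~De las Cuevas and T.~S.~Cubitt. Simple universal models capture all classical spin physics. \emph{Science} 351 (2016).

\bibitem{GD17} X.~Gao and L.-M.~Duan. Efficient representation of quantum many-body states with deep neural networks. \emph{Nat.\ Commun.} 8 (2017). arXiv:1701.05039.

\bibitem{GJS76} M.~R.~Garey, D.~S.~Johnson and L.~Stockmeyer. Some simplified NP-complete graph problems. \emph{Theoret.\ Comput.\ Sci.} 1 (1976).

\bibitem{GHY19} L.~Gu, J.~Huang and L.~Yang. On the representational power of restricted Boltzmann machines for symmetric functions and Boolean functions. \emph{IEEE Trans.\ Neural Netw.\ Learn.\ Syst.} 30 (2019).

\bibitem{JVW90} F.~Jaeger, D.~L.~Vertigan and D.~J.~A.~Welsh. On the computational complexity of the Jones and Tutte polynomials. \emph{Math.\ Proc.\ Cambridge Philos.\ Soc.} 108 (1990).

\bibitem{JS93} M.~Jerrum and A.~Sinclair. Polynomial-time approximation algorithms for the Ising model. \emph{SIAM J.\ Comput.} 22 (1993).

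\bibitem{KL82} R.~M.~Karp and R.~J.~Lipton. Turing machines that take advice. \emph{Enseign.\ Math.} 28 (1982).

\bibitem{LB08} N.~Le Roux and Y.~Bengio. Representational power of restricted Boltzmann machines and deep belief networks. \emph{Neural Comput.} 20 (2008).

\bibitem{LFKN92} C.~Lund, L.~Fortnow, H.~Karloff and N.~Nisan. Algebraic methods for interactive proof systems. \emph{J.\ ACM} 39 (1992).

\bibitem{MCPZ13} J.~Martens, A.~Chattopadhyay, T.~Pitassi and R.~Zemel. On the representational efficiency of restricted Boltzmann machines. \emph{Advances in Neural Information Processing Systems} 26 (2013).

\bibitem{RD25} T.~Reinhart and G.~De les Coves. Universal spin models are universal approximators in machine learning. arXiv:2507.07669 (2025).

\bibitem{RD26} T.~Reinhart and G.~De les Coves. Going deep, reaching further: What can Boltzmann machines efficiently represent? arXiv:2610.39731 (2026).

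\bibitem{RED24} T.~Reinhart, B.~Engel and G.~De les Coves. The structure of emulations in classical spin models: Modularity and universality. arXiv:2407.13428 (2024).

\bibitem{To91} S.~Toda. PP is as hard as the polynomial-time hierarchy. \emph{SIAM J.\ Comput.} 20 (1991).

\bibitem{Va79} L.~G.~Valiant. The complexity of enumeration and reliability problems. \emph{SIAM J.\ Comput.} 8 (1979).

\bibitem{VW08} E.~Viola and A.~Wigderson. Norms, XOR lemmas, and lower bounds for polynomials and protocols. \emph{Theory Comput.} 4 (2008).

\end{thebibliography}
\end{document}
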